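# Cross-talk between two sampling times: Embeddability of vector norm dependent Markov chains and applications to ion channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The vector norm dependent (VND) model describes coupled two-state signals, such as ion channels, which switch independently given the state at the previous sampling time. Real channels switch in continuous time. We ask whether a coupled VND chain can be obtained by sampling a continuous-time Markov chain, and prove two rigidity theorems for any number of channels. If every state is kept for one step with probability at least 0.99, an irreducible VND chain arises in this way only if its channels are independent, even when simultaneous switches are allowed. The same holds for every reversible chain with conditionally independent coordinates. For exchangeable channels without simultaneous switches, the conclusion holds at every sampling rate. Counterexamples show that the first theorem needs both the symmetry and the fast sampling. We also show that two published VND fits to cardiac channel data have no continuous-time realization.

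## 1 Introduction

### 1.1 Motivation

Discrete-time Markov chains are routinely fitted to systems that evolve in continuous time. For a single two-state signal this is harmless, since every $2\times2$ transition matrix with positive determinant is the exponential of a generator. For several signals one usually imposes structure on the transition matrix. The most common assumption is *conditional independence*: given the present state, the coordinates are updated independently. It underlies probabilistic cellular automata, parallel spin dynamics and many dynamic Bayesian networks.

It is not clear that this assumption is compatible with continuous time. Interacting coordinates become correlated within a sampling interval. However, simultaneous switches create correlations of either sign, and these might cancel the former at the sampling times. In this paper we study when such a cancellation is possible.

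### 1.2 Ion channels in continuous time

Jula Vanegas et al. (2024) introduced the VND model for an ensemble of ion channels of which only the total current is recorded. They characterize it by conditional independence and permutation invariance, and they recover its transition matrix from that of the sum process by *inverse lumping*. Requadt et al. (2024) developed robust inference for this model.

Requadt and Li (2026) proposed a continuous-time counterpart, the sum-dependent Markov chain (SDMC), in which channels switch one at a time. They point out that the VND assumption depends on the sampling rate and may fail if that rate is too low. This leaves open whether it ever holds for interacting channels.

### 1.3 Contribution of this paper

Theorem 2.3 shows that under fast sampling it never holds, whatever the generator. The threshold does not depend on the number of channels, and the switching probabilities may be of very different sizes. The result follows from Theorem 2.4, which bounds the interaction of an embeddable conditionally independent chain by its violation of detailed balance.

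Theorem 2.6 shows that an interacting SDMC is not VND at any sampling rate. In Proposition 2.7 we construct coupled chains for which the cancellation does occur. Proposition 2.8 concerns the sum process: under fast sampling it reveals the obstruction for cooperative gating, but can hide it for competitive gating. Section 3 treats the fitted models of Jula Vanegas et al. (2024).

### 1.4 Literature review

The embedding problem goes back to Elfving (1937) and Kingman (1962). It is solved for at most four states (Casanellas et al., 2023; Baake and Sumner, 2024) and is NP-hard in general (Cubitt et al., 2012). For reversible matrices see Baake et al. (2025). These works give criteria for an individual matrix, whereas we intersect the embeddable matrices with a model class on $2^\ell$ states.

That continuous time entangles the variables of a network is well known, see Nodelman et al. (2002). Closest in spirit to our work is that of Evans and Hening (2011). They show that certain Ising models of correlated default admit no Markovian dynamics unless the firms are independent. They constrain the distribution at all times and consider one-way switches. We constrain a single time lag, and switches in both directions are essential to our argument.

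Lemma A.1 combines arguments of Blackwell and Freedman (1968) and Cuthbert (1972). The product form (7) of a reversible parallel update is due to Kozlov and Vasilyev (1980). We include the short proofs of both.

## 2 Theoretical framework

### 2.1 Setup

Let $\ell\ge2$. For $x\in\{0,1\}^\ell$ put $|x|=\sum_kx_k$. Let $x^A$ be $x$ with the coordinates in $A$ switched, and abbreviate $x^i=x^{\{i\}}$ and $x^{ij}=x^{\{i,j\}}$. Unless stated otherwise, transition matrices $M$ have strictly positive entries.

**Definition 2.1 (Conditional independence).** We call $M$ *conditionally independent* if each row is a product measure. Equivalently,
$$M(x,x^A)=M(x,x)\,\rho_A(x),\qquad \rho_A(x):=\prod_{k\in A}\rho_k(x),$$
where $\rho_k(x)$ are the odds that channel $k$ switches. We call $M$ *VND* if it is also invariant under permutations of the coordinates. We call $M$ *uncoupled* if it is a tensor product of $2\times2$ transition matrices.

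A VND matrix is given by the probabilities $\lambda_i$ and $\eta_i$ that a closed or open channel, respectively, keeps its state when $|x|=i$. It is *cooperative* if $\lambda_i<\lambda_0$ and $\eta_i<\eta_\ell$ for $0<i<\ell$. It is *competitive* if $\lambda_i>\lambda_0$ and $\eta_{i+1}<\eta_1$ for $0<i<\ell$.

**Definition 2.2 (Embeddability).** A *generator* is a matrix with nonnegative off-diagonal entries and zero row sums. We call $M$ *embeddable* if $M=e^G$ for a generator $G$.

Thus the sampling interval is the unit of time. For embeddable $M$, strict positivity is the same as irreducibility.

### 2.2 Fast sampling

**Theorem 2.3 (Rigidity under fast sampling).** *Let $M$ be conditionally independent with $M(x,x)\ge0.99$ for all $x$. Suppose that $M$ is permutation invariant or reversible. Then $M$ is embeddable if and only if it is uncoupled.*

For a quantitative version, let
$$g_i(x)=G(x,x^i),\qquad \gamma_i(x)=\sum_{A\ni i}G(x,x^A),\qquad \gamma_{ij}(x)=\sum_{A\ni i,j}G(x,x^A).$$
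These are the rates at which channel $i$ switches alone, at all, and together with $j$. With maxima over all $x$ and $i\ne j$, define
$$\delta=\max\frac{\gamma_i(x^j)}{\gamma_i(x)}-1,\qquad \Delta=\max\frac{\gamma_{ij}(x)}{\gamma_i(x)\gamma_j(x)},$$
$$\mathcal A=\max\left|\log\frac{g_j(x)\,g_i(x^j)\,g_j(x^{ij})\,g_i(x^i)}{g_i(x)\,g_j(x^i)\,g_i(x^{ij})\,g_j(x^j)}\right|.$$
Here $\delta$ and $\Delta$ measure interaction, and $\mathcal A$ measures circulation around the square faces of the cube.

**Theorem 2.4 (Interaction requires circulation).** *Let $M=e^G$ be conditionally independent, where $G$ is a generator and $M(x,x)\ge0.99$ for all $x$. Then all $g_i(x)$ are positive and $\max\{\delta,\Delta\}\le2\mathcal A$.*

The idea is as follows. To leading order, conditional independence forces
$$\frac{2\gamma_{ij}(x)}{\gamma_i(x)\gamma_j(x)}\approx2-\frac{\gamma_i(x^j)}{\gamma_i(x)}-\frac{\gamma_j(x^i)}{\gamma_j(x)}.$$
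Summing over the four corners of a face, each ratio appears together with its reciprocal. So the right-hand sides have a nonpositive sum, while the left-hand sides are nonnegative. To obtain exact independence, we have to show that the error is itself proportional to the interaction. This is done in Appendix A.1, where we also prove a cruder bound with a wider range.

**Proposition 2.5.** *If $M$ is conditionally independent and embeddable with $M(x,x)\ge0.83$ for all $x$, then $\rho_j(x^i)<6\rho_j(x)$ for all $x$ and $i\neq j$.*

### 2.3 Single switches

In an irreducible SDMC no two channels switch simultaneously. When $|x|=i$, each closed channel opens at rate $a_i>0$ and each open channel closes at rate $b_i>0$. The next result is proven in Appendix A.2.

**Theorem 2.6 (Rigidity at every sampling rate).** *Let $G$ generate an irreducible SDMC. If $e^{tG}$ is conditionally independent for a single $t>0$, then $a_0=\dots=a_{\ell-1}$ and $b_1=\dots=b_\ell$.*

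### 2.4 Coupled embeddable chains

One might expect Theorem 2.3 to hold without a symmetry assumption, or at all sampling rates. Both statements are false, as we show in Appendix A.3.

**Proposition 2.7.** *Let $\ell=2$.*

1. *Arbitrarily close to the identity there are conditionally independent embeddable matrices that are not uncoupled.*
2. *For all sufficiently small $s>0$, the competitive VND matrix with*
$$1-\lambda_0=\tfrac13-s^3,\quad 1-\lambda_1=\tfrac13+s^3-s^2,\quad \eta_1=\tfrac13+s^3+s^2,\quad \eta_2=\tfrac13$$
*is embeddable, and so is every VND matrix close enough to it.*

### 2.5 The sum process

Fix positive numbers $a_0,\dots,a_{\ell-1}$ and $b_1,\dots,b_\ell$. Let $M_\varepsilon$ be the VND matrix with $1-\lambda_i=\varepsilon a_i$ and $1-\eta_i=\varepsilon b_i$, and let $Q_\varepsilon$ be the transition matrix of its sum process. For the proof of the next result see Appendix A.4.

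**Proposition 2.8.**

1. *If $a_{i+1}>a_i$ or $b_{i+1}<b_i$ for some $i$, then $Q_\varepsilon$ is not embeddable for small $\varepsilon$. This covers every cooperative choice of parameters.*
2. *There is $c_\ell\in(0,1]$, with $c_2=1$, such that $Q_\varepsilon$ is embeddable for small $\varepsilon$ whenever $a_{i+1}<c_\ell a_i$ and $b_i<c_\ell b_{i+1}$ for all $i$.*

**Remark 2.9.** In the second case, let $Q_\varepsilon=e^{\bar G}$. Define a generator on the cube by $G(x,y)=\bar G(|x|,|y|)/\binom{\ell}{|y|}$ for $|y|\ne|x|$, with no jumps inside a level. The sampled sum of this permutation invariant system follows the VND model exactly. Yet $e^G\neq M_\varepsilon$ by Theorem 2.3. So a perfect fit to the sum does not guarantee that inverse lumping returns the true transition matrix.

## 3 Application to ion channels

Jula Vanegas et al. (2024, Table 2) fit VND chains with $\ell=3$ to two recordings of cardiac RyR2 channels. Their estimates give the following values.

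| | $\min_xM(x,x)=\hat\eta_3^{\,3}$ | $(1-\hat\eta_2)/(1-\hat\eta_1)$ |
|---|---|---|
| Data set 1 | 0.842 | 8.131 |
| Data set 2 | 0.832 | 9.835 |

Let $j$ be the only open channel in $x$, and let $i\ne j$. Then $\rho_j(x^i)/\rho_j(x)$ exceeds the ratio in the last column. By Proposition 2.5, neither fitted matrix is embeddable.

This does not contradict the finding of competitive gating. It shows that the fitted chains can only be approximations to a continuous-time Markov dynamics of three two-state channels.

## 4 Discussion and Outlook

Under fast sampling, conditional independence, permutation invariance and continuous time together exclude any cross-talk. For single switches they exclude it at every sampling rate.

Several questions remain open. The constant 0.99 is not optimized. We do not know whether coupled embeddable VND matrices exist for $\ell\ge3$, or whether reversibility alone gives rigidity at every sampling rate. Theorem 2.6 concerns the vector chain, and we have not proved its analogue for the sum process alone.

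## A Proofs of Section 2

### A.1 Proofs of Section 2.2

Write $P_t=e^{tG}$ and $q=\max_x|G(x,x)|$.

**Lemma A.1.** *Let $M=e^G$ for a generator $G$ on a finite set, and let $M(x,x)\ge1-\varepsilon$ for all $x$, where $\varepsilon<1/4$. Then $G=\log M:=-\sum_{n\ge1}(I-M)^n/n$ and $q\le-\frac12\log(1-2\varepsilon)$.*

*Proof.* Put $p(t)=P_t(x,x)$. For $t\in[0,1]$ the Markov property gives $\varepsilon\ge p(t)(1-p(1-t))$ and $\varepsilon\ge p(1-t)(1-p(t))$. One of the two right-hand sides is at least $p(t)(1-p(t))$. Hence $p(t)\neq1/2$, and $p>1/2$ on $[0,1]$ by continuity.

So $\|I-P_t\|<1$ in the row sum norm. The series $\log P_t$ is then analytic on $[0,1]$. It equals $tG$ near $0$, and hence everywhere. Finally, $2q=\|G\|\le-\log(1-2\varepsilon)$. ∎

**Lemma A.2.** *Let $M=e^G$ be conditionally independent with $q\le0.21$, and put $\kappa=e^{-q}(1-4q^2)$. Then, for $y\ne x$, $t\in[0,1]$ and $i\ne j$,*
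$$P_t(x,y)\le te^qM(x,y),\qquad G(x,y)\le e^qM(x,y),\tag{1}$$
$$\kappa\rho_j(x)\le g_j(x)\le\gamma_j(x)\le e^q\rho_j(x),\qquad \rho_j(x^i)\le2e^q\kappa^{-2}\rho_j(x).\tag{2}$$

*Proof.* The power series $e^{qt}P_t=e^{t(G+qI)}$ has nonnegative coefficients. This gives (1), and summing (1) gives $\gamma_j\le e^q\rho_j$. It also gives $M(x,x)\ge e^{-q}$, so that
$$\sum_{A\ne\emptyset}\rho_A(x)\le\vartheta:=e^q-1.$$

We prove $g_j(x)\ge\kappa\rho_j(x)$ by induction over the states, in decreasing order of $\rho_j(x)$. Let $\bar P=\int_0^1P_t\,dt$. Decomposing at the last jump gives, for $y\neq x$,
$$e^{-q}\sum_{z\ne y}\bar P(x,z)G(z,y)\le M(x,y)\le\sum_{z\ne y}\bar P(x,z)G(z,y).\tag{3}$$
Take $y=x^j$. The term $z=x$ is at most $g_j(x)$. Every other $z$ is $x^{A\cup\{j\}}$ or $x^A$ for a nonempty $A\not\ni j$.

For $z=x^{A\cup\{j\}}$, the term is at most $\frac12qe^q\rho_A(x)M(x,x^j)$ by (1).

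For $z=x^A$ we have $G(z,y)\le e^q\rho_A(z)\rho_j(z)\le e^q\vartheta\rho_j(z)$. We claim that
$$\bar P(x,z)\rho_j(z)\le e^q\kappa^{-1}\rho_A(x)M(x,x^j).$$
If $\rho_j(z)\le\rho_j(x)$, this follows from (1). Otherwise $\rho_j(z)\le g_j(z)/\kappa$ by induction. The lower bound in (3) then gives $\bar P(x,z)g_j(z)\le e^qM(x,z^j)=e^q\rho_A(x)M(x,x^j)$, which proves the claim.

Summing over $A$ yields
$$M(x,x^j)\le g_j(x)+\big(\tfrac12qe^q\vartheta+e^{2q}\vartheta^2\kappa^{-1}\big)M(x,x^j).$$
Since $e^q\le1.234$, $\vartheta\le1.113q$ and $\kappa\ge2/3$, the bracket is at most $4q^2$. Together with $M(x,x^j)\ge e^{-q}\rho_j(x)$, this completes the induction.

Finally, the quadratic term of the power series gives
$$e^q\rho_i(x)\rho_j(x)\ge e^qM(x,x^{ij})\ge\tfrac12g_i(x)g_j(x^i)\ge\tfrac12\kappa^2\rho_i(x)\rho_j(x^i).\qquad∎$$

**Proof of Proposition 2.5.** Lemma A.1 gives $q\le-\frac12\log0.66<0.21$. Then $2e^q\kappa^{-2}<6$ in (2). ∎

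**Proof of Theorem 2.4.**

*Step 1: Preliminary bounds.* Lemma A.1 gives $q\le0.0102$. Hence $e^q$ and $\kappa^{-1}$ are at most $1.011$, and $\sum_k\rho_k(x)\le1.006q$. By (2), all $g_i$ are positive and
$$R:=1+\delta\le2e^{2q}\kappa^{-3}\le2.11.$$
Replacing $x$ by $x^j$ inverts the ratio $\gamma_i(x^j)/\gamma_i(x)$. So this ratio lies in $[R^{-1},R]$, and $\delta\geq0$.

Fix $x$ and $i\ne j$. All $\rho$'s below are evaluated at $x$. For $0\le c\le4.5$,
$$\sum_{A\ne\emptyset}c^{|A|}\rho_A\le e^{1.006cq}-1\le1.04\,cq,\qquad\sum_Ac^{|A|}\rho_A\le1.05.\tag{4}$$

*Step 2: A covariance identity.* For $k\in\{i,j\}$ put $\xi_k(y)=\mathbf 1\{y_k\ne x_k\}$, $\alpha_k=\gamma_k(x)$ and $\beta_k=\gamma_k(x^k)$. Define
$$\bar\gamma_k=(1-\xi_k)\alpha_k+\xi_k\beta_k,\qquad h_k=(1-2\xi_k)(\gamma_k-\bar\gamma_k),\qquad w=(1-2\xi_i)(1-2\xi_j)\gamma_{ij}.$$
Then
$$G\xi_k=\alpha_k-(\alpha_k+\beta_k)\xi_k+h_k,\qquad G(\xi_i\xi_j)=\xi_iG\xi_j+\xi_jG\xi_i+w.$$
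Take expectations under $P_t(x,\cdot)$, and let $C(t)=\operatorname{Cov}(\xi_i,\xi_j)$. With $\theta=\alpha_i+\beta_i+\alpha_j+\beta_j\le4q$ we obtain
$$C'=-\theta C+F,\qquad F=\operatorname{Cov}(h_i,\xi_j)+\operatorname{Cov}(h_j,\xi_i)+\mathbb Ew.$$
Clearly $C(0)=0$, and $C(1)=0$ by conditional independence. Therefore
$$\int_0^1e^{\theta t}F(t)\,dt=0.\tag{5}$$

*Step 3: Estimating $F$.* Put $U_{ij}=\gamma_i(x^j)/\gamma_i(x)-1$, so that $|U_{ij}|\le\delta$. The function $h_i$ vanishes at $x$ and $x^i$, and $h_i(x^j)=\alpha_iU_{ij}$. If $y$ differs from $x$ in $n\ge1$ coordinates other than $i$, then
$$|h_i(y)|\le(R^n-1)\bar\gamma_i(y)\le3.11^{\,n-1}\delta\,\bar\gamma_i(y).$$
We use this with (4), $P_t(x,x^A)\le te^q\rho_A$ for $A\neq\emptyset$, $\beta_i\le q$ and $\rho_k\le\alpha_k/\kappa$. Splitting the sums according to the value of $\xi_i$ gives
$$\big|\mathbb E[h_i\xi_j]-P_t(x,x^j)\alpha_iU_{ij}\big|\le te^q\rho_j\delta\,(1.04\cdot3.11\,q\alpha_i+1.05\,q\rho_i)\le4.5\,tq\delta\alpha_i\alpha_j,$$
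$$\mathbb E\xi_j\cdot\mathbb E|h_i|\le te^q\rho_j\cdot1.04\,e^qq\delta(\alpha_i+q\rho_i)\le1.1\,tq\delta\alpha_i\alpha_j.$$
Moreover, $te^{-q}g_j(x)\le P_t(x,x^j)\le te^q\rho_j$. By (2), this implies $|P_t(x,x^j)-t\alpha_j|\le3.1\,tq\alpha_j$. Together,
$$\big|\operatorname{Cov}(h_i,\xi_j)-t\alpha_i\alpha_jU_{ij}\big|\le9\,tq\delta\alpha_i\alpha_j,$$
and the same holds with $i$ and $j$ exchanged.

Next, $|w|\le\Delta\gamma_i\gamma_j$. For $k\in\{i,j\}$ we bound $\gamma_k(x^A)$ by $q$ if $k\in A$, and by $\alpha_kR^{|A|}$ otherwise. This gives
$$\big|\mathbb Ew-P_t(x,x)\gamma_{ij}(x)\big|\le te^q\Delta q\big(1.04R^2\alpha_i\alpha_j+1.05R(\rho_i\alpha_j+\rho_j\alpha_i)+1.05\,q\rho_i\rho_j\big)\le10\,tq\Delta\alpha_i\alpha_j.$$
Insert these bounds into (5) and divide by $\alpha_i\alpha_j\int_0^1te^{\theta t}dt$. We obtain
$$\Big|\omega\,\frac{\gamma_{ij}(x)}{\gamma_i(x)\gamma_j(x)}+U_{ij}+U_{ji}\Big|\le\mathcal E:=18q\delta+10q\Delta,\tag{6}$$
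where
$$\omega=\frac{\int_0^1e^{\theta t}P_t(x,x)\,dt}{\int_0^1te^{\theta t}\,dt}\ge2e^{-5q}\ge1.9.$$
Since $x,i,j$ were arbitrary, $1.9\Delta\le2\delta+\mathcal E$. Thus $\Delta\le1.22\delta$ and $\mathcal E\le0.31\delta$.

*Step 4: Going around a face.* Choose $x,i,j$ attaining $\delta$, and put
$$z_1=\log\frac{\gamma_i(x^j)}{\gamma_i(x)},\quad z_2=\log\frac{\gamma_j(x)}{\gamma_j(x^i)},\quad z_3=\log\frac{\gamma_i(x^i)}{\gamma_i(x^{ij})},\quad z_4=\log\frac{\gamma_j(x^{ij})}{\gamma_j(x^j)}.$$
Apply (6) at the corners $x$, $x^i$ and $x^{ij}$, using $\gamma_{ij}\ge0$ and $\log(1+U)\le U$. This shows that $z_1-z_2$, $z_2-z_3$ and $z_3-z_4$ are at most $\mathcal E$. Hence $4z_1\le\sum_nz_n+6\mathcal E$.

The sum $\sum_nz_n$ is the logarithm in the definition of $\mathcal A$, with $\gamma$ in place of $g$. At every state,
$$0\le\gamma_k-g_k\le\sum_{m\ne k}\gamma_{km}\le1.02\,q\Delta\gamma_k.$$
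So $0\le\log(\gamma_k/g_k)\le0.013\delta$, and $\sum_nz_n\le\mathcal A+0.052\delta$.

Since $\delta\le1.11$, we have $z_1=\log(1+\delta)\ge0.67\delta$. Altogether,
$$0.67\delta\le\mathcal A/4+0.013\delta+0.465\delta.$$
This gives $\delta\le1.31\mathcal A$ and $\Delta\le1.6\mathcal A$. ∎

**Proof of Theorem 2.3.** If $M$ is uncoupled, its factors have positive determinant and are therefore embeddable.

Conversely, let $M=e^G$. By Lemma A.1, $G$ inherits reversibility or permutation invariance from $M$. In the first case $\mathcal A=0$ by Kolmogorov's criterion. In the second case $\mathcal A=0$ because exchanging $i$ and $j$ maps each $(i,j)$-face to itself and reverses its orientation.

Theorem 2.4 now gives $\delta=\Delta=0$. So channels switch one at a time, at rates that depend only on their own state. ∎

### A.2 Proof of Section 2.3

**Proof of Theorem 2.6.** We may take $t=1$. The generator $G$ is reversible with respect to a law $\pi$ that depends only on $|x|$. Hence $M=e^G$ is a reversible VND matrix with positive eigenvalues.

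*Step 1: The form of $M$.* Let
$$B(x,y)=\frac{M(x,y)M(0,0)}{M(x,0)M(0,y)}.$$
By Kolmogorov's criterion $B$ is symmetric, and by conditional independence $\log B$ is linear in $y$. So $\log B$ is bilinear. Permutation invariance then gives $r,p,w>0$ with
$$B(x,y)=r^{\langle x,y\rangle}p^{|x||y|},\qquad M(x,y)=\frac{B(x,y)w^{|y|}}{Z_{|x|}},\qquad Z_i=(1+wrp^i)^i(1+wp^i)^{\ell-i}.\tag{7}$$
If $p=1$, then $M$ is a tensor power. Its unique logarithm that is self-adjoint in $L^2(\pi)$ then has constant rates, and we are done. So assume $p\ne1$.

Call $\sigma=|x|-\ell/2$ the *level* of $x$, and let $\tau$ be the level of $y$. Conjugating by $\pi^{1/2}$ gives
$$e^H=DB_\ell D,\qquad B_\ell(x,y)=r^{\sum_k(x_k-1/2)(y_k-1/2)}\,p^{\sigma\tau}.\tag{8}$$
Here $D$ is a positive diagonal matrix whose entries $D_\sigma$ depend only on the level. The matrix $H$ is symmetric and permutation invariant. It is positive on the edges of the cube and zero on all other pairs of distinct states.

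Since $B_\ell$ is positive definite, its $2\times2$ principal minors show that
$$r>1,\qquad rp^\ell>1.\tag{9}$$

Now restrict (8) to the invariant subspace of functions $(x_1-x_2)f(x_3,\dots,x_\ell)$. There $B_\ell$ acts as $(r^{1/2}-r^{-1/2})B_{\ell-2}$, and $H$ acts as a matrix of the same type as before. So (8) also holds for $\ell-2$, with the same $r$ and $p$, and with the same $D_\sigma$ up to a common factor. We call this *reduction*.

*Step 2: If (8) holds with $\ell\in\{2,3\}$ and $D_\sigma=D_{-\sigma}$ for all $\sigma$, then $p=1$.*

Let $\mathcal F$ be the matrix that switches all coordinates. It commutes with $B_\ell$ and $D$, and hence with $H$. Since $\operatorname{tr}(H\mathcal F)=0$, the matrix $e^H$ has the same determinant on $\mathcal F$-even and on $\mathcal F$-odd functions. This is also true of $D$, and therefore of $B_\ell$.

Switching all coordinates of $y$ inverts $B_\ell(x,y)$. Thus
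$$\det\big[\cosh\log B_\ell(x,y)\big]=\det\big[\sinh\log B_\ell(x,y)\big],$$
where $x$ and $y$ run through one state of each antipodal pair. Put $K=\log r$ and $J=\log p$.

For $\ell=2$, the two determinants differ by $\cosh J-1$. So $J=0$.

For $\ell=3$, put $X=(K+3J)/4$ and $Y=(K+J)/4$. With $f=\cosh$ or $f=\sinh$, the determinant equals
$$\big[f(3X)\big(f(4Y-X)+2f(X-2Y)\big)-3f(X)^2\big]\cdot\big(f(4Y-X)-f(X-2Y)\big)^2.$$
Denote the square bracket by $E$ for $\cosh$ and by $O$ for $\sinh$. The second factor is $4\sinh^2(K/2)$ times $\sinh^2Y$ and $\cosh^2Y$, respectively. The addition formulas give
$$E-O=\cosh2J+2\cosh(4Y+J)-3,$$
$$E+O=\cosh(6Y+J)+2\cosh(2Y+2J)-3\cosh(2Y+J).$$
Hence
$$0=2(E\sinh^2Y-O\cosh^2Y)=-2(\cosh J-1)\sinh J\,\cosh2Y\,\big(\tanh\tfrac J2+2\tanh2Y\big).$$
By (9), $2Y>\max\{0,-J\}$, so the last factor is positive. Again $J=0$.

*Step 3: Commutation, for $\ell\ge3$.* Put $L=D^{-1}HD$. Since $H$ commutes with $e^H$, the matrix $LB_\ell$ is symmetric.

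At level $\sigma$, write $\sqrt r\,u_\sigma$, $\sqrt r\,d_\sigma$ and $v_\sigma$ for the entries of $L$ for an opening, a closing and the diagonal. Then
$$u_\sigma/d_{\sigma+1}=(D_{\sigma+1}/D_\sigma)^2.\tag{10}$$
With $i=|x|$, $j=|y|$ and $k=\langle x,y\rangle$, the symmetric function $\Phi(x,y)=(LB_\ell)(x,y)/B_\ell(x,y)$ equals
$$u_\sigma p^\tau\big((r-1)j+\ell-i\big)+d_\sigma p^{-\tau}ri+v_\sigma-(r-1)k\,(u_\sigma p^\tau+d_\sigma p^{-\tau}).$$
On interior levels, $0<i,j<\ell$, the overlap $k$ takes at least two values. So $u_\sigma p^\tau+d_\sigma p^{-\tau}$ is symmetric there. As $p\ne1$ and there are at least two interior levels, there are constants $\alpha,\alpha',\beta$ with
$$u_\sigma=\alpha p^\sigma+\beta p^{-\sigma},\qquad d_\sigma=\beta p^\sigma+\alpha'p^{-\sigma}\tag{11}$$
on the interior levels. Substituting (11) gives $\Phi(x,y)-\Phi(y,x)=h(\sigma,\tau)+v_\sigma-v_\tau$, where
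$$h(\sigma,\tau)=r(\tau-\sigma)(\alpha p^{\sigma+\tau}-\alpha'p^{-\sigma-\tau})-\beta(\sigma+\tau)(p^{\tau-\sigma}-p^{\sigma-\tau}).$$
Put $c=p+p^{-1}>2$. We treat three cases.

**Case 1: $\ell\ge4$ is even.** The levels $-1,0,1$ are interior, so
$$0=h(-1,0)+h(0,1)-h(-1,1)=r(\alpha-\alpha')(c-2).$$
Thus $u_\sigma=d_{-\sigma}$ on these levels, and $D_{-1}=D_1$ by (10). Reduction to $\ell=2$ and Step 2 give $p=1$, a contradiction.

**Case 2: $\ell$ is odd.** By reduction we may assume (8) and (9) with $\ell=3$. The matrix $L^-=L-\mathcal FL\mathcal F$ also makes $L^-B_3$ symmetric. So the formulas for $\Phi$ and $h$, and (11), apply to its entries, which we again call $u,d,v$.

These satisfy $u_\sigma=-d_{-\sigma}$ and $v_\sigma=-v_{-\sigma}$. Hence $\beta=0$ and $\alpha'=-\alpha$. Let $\zeta=u_{-3/2}-\alpha p^{-3/2}$ be the deviation from (11) at the bottom level. The deviation of $d_{3/2}$ is then $-\zeta$. Put $\phi_j=p^{j-3/2}((r-1)j+3)$.

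Symmetry of $\Phi$ for $(i,j)=(1,2)$ gives $v_{1/2}=r\alpha$. For $(i,j)=(0,1),(0,2),(0,3)$ it then gives
$$v_{3/2}=r\alpha(c^2-1)+\zeta\phi_1=r\alpha(2c-1)+\zeta\phi_2=3r\alpha+\zeta\phi_3.$$
Eliminating $\alpha$ yields
$$0=\zeta\big((c+2)\phi_2-2\phi_1-c\phi_3\big)=\zeta\,p^{-1/2}(p-1)\big(p+3-rp(3p+1)\big).$$
The last factor is negative, by $r>1$ if $p>1$ and by $r>p^{-3}$ if $p<1$. So $\zeta=0$, then $\alpha=0$, and $L^-=0$.

By (10), $D_\sigma=D_{-\sigma}$ for all $\sigma$. Step 2 gives $p=1$, a contradiction.

**Case 3: $\ell=2$.** For real $t$ define
$$f(t)=\frac{e^{tG}(00,11)}{M(00,11)}-\frac{e^{tG}(01,10)}{M(01,10)}.$$
Then $f(0)=f'(0)=f(1)=0$. A nonzero combination of four real exponentials has at most three real zeros, counted with multiplicity. Hence $f(-1)f(2)\le0$. We show that both values have the sign of $p-1$.

By (7),
$$\frac{M^2(x,y)}{M(x,y)}=\frac1{B(x,y)}\sum_zB(x,z)B(z,y)\frac{w^{|z|}}{Z_{|z|}}.$$
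The sum depends only on $x+y$. Since $B(00,11)=1$ and $B(01,10)=p$, the value $f(2)$ has the sign of $p-1$.

Put $m=rp^2$, $N=p(r+1)(m+1)-4m$ and $\chi=(p-1)(rp-1)$. By (9), $m>1$ and $rp>1$, so $\chi$ has the sign of $p-1$. The determinant of $B$ on symmetric functions is $(m-1)N$, so $N>0$. Inverting $B$ gives
$$B^{-1}(00,11)=\frac1N\Big(1+\frac\chi{m-1}\Big),\qquad B^{-1}(01,10)=\frac pN\Big(1-\frac\chi{p(r-1)}\Big).$$
Therefore
$$w^2Nf(-1)=Z_0Z_2-Z_1^2+\chi\Big(\frac{Z_0Z_2}{m-1}+\frac{Z_1^2}{p(r-1)}\Big).$$
Since $\sqrt{Z_0Z_2}-Z_1=w\chi$, the value $f(-1)$ has the sign of $\chi$. This contradiction completes the proof. ∎

### A.3 Proof of Section 2.4

**Proof of Proposition 2.7, part 1.** Start from two independent channels with relaxation rates $\theta_1=\theta$ and $\theta_2=2\theta$, and with non-uniform stationary laws. Their standardized coordinates $\phi_k$ satisfy $\phi_k^2=1+s_k\phi_k$ with $s_k\ne0$.

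Perturb the single-switch rates so that
$$G\phi_1=-\theta_1\phi_1+u_1\phi_2+w_1\phi_1\phi_2,\qquad G\phi_2=-\theta_2\phi_2+u_2\phi_1+w_2\phi_1\phi_2.$$
Then add a double switch at rate $\varepsilon$ from every state. With $\Gamma(f,g)=G(fg)-fGg-gGf$, conditional independence of $M=e^G$ means that
$$\Psi:=M(\phi_1\phi_2)-M\phi_1\,M\phi_2=\int_0^1P_{1-t}\Gamma(P_t\phi_1,P_t\phi_2)\,dt=0.$$

We compute the derivative of $\Psi$ in $(u,w)$ at $(u,w,\varepsilon)=0$. For $\varepsilon=0$ we have $\Gamma(\phi_1,\phi_2)=0$, so only the variations of $P_t\phi_k$ contribute. Put $n(t)=(e^{-\theta_1t}-e^{-\theta_2t})/(\theta_2-\theta_1)$. The first variation of $P_t\phi_1$ is
$$u_1n(t)\phi_2+w_1\theta_2^{-1}e^{-\theta_1t}(1-e^{-\theta_2t})\phi_1\phi_2,$$
and symmetrically for $P_t\phi_2$. For the unperturbed chain, $\Gamma(f\phi_2,\phi_2)=\theta_2f\,(2+s_2\phi_2)$ whenever $f$ depends only on $x_1$.

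Up to positive factors, the coefficients of $1,\phi_2,\phi_1,\phi_1\phi_2$ in the derivative are therefore
$$\theta_2u_1I_2+\theta_1u_2I_1,\quad\theta_2s_2u_1I+2w_2N_1,\quad\theta_1s_1u_2I+2w_1N_2,\quad s_2w_1O_2+s_1w_2O_1.$$
Here $I$, $I_k$, $O_k$ and $N_k$ are the integrals over $[0,1]$ of $n(t)$, $e^{-\theta_kt}n(t)$, $1-e^{-\theta_kt}$ and $e^{-\theta_kt}(1-e^{-\theta_kt})$, respectively. This linear map is invertible if and only if $I_1O_1/N_1\ne I_2O_2/N_2$.

Both sides are analytic in $\theta>0$. As $\theta\to\infty$, $I_kO_k/N_k$ equals $(1-1/\theta_k)/(\theta_1+\theta_2)$ up to exponentially small terms. So the two sides are different analytic functions, and the map is invertible for some arbitrarily small $\theta$.

The implicit function theorem now solves $\Psi=0$ for small $\varepsilon>0$, with all rates positive. By Lemma A.1, $G$ is the only generator of $M$. It has double switches, so $M$ is not uncoupled. ∎

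**Proof of Proposition 2.7, part 2.** Let $z=(x_1-\frac13)(x_2-\frac13)$, and let $f$ take the values $-1,1,0$ for $|x|=0,1,2$. Then
$$|x|-\tfrac23=f+3z,\qquad\mathbf 1\{|x|=1\}=\tfrac49+\tfrac13f-z.$$
Conditional independence gives
$$M(x_1-x_2)=2s^2(x_1-x_2),\qquad Mz=s^4\big(z-\tfrac13f-\tfrac49\big)+s^6f^2,\qquad Mf=2s^3f-3Mz.$$
So the eigenvalues of $M$ are $1$, $2s^2$, $2s^3(1+o(1))$ and $s^4(1+o(1))$ as $s\to0$. The corresponding eigenvectors converge to $1$, $x_1-x_2$, $f$ and $z$.

Let $\log M$ be the logarithm with real spectrum. Then $\log M/\log(1/s)$ converges to the matrix with these limiting eigenvectors and eigenvalues $0,-2,-3,-4$. In the order $00,01,10,11$, that matrix is
$$\frac1{18}\begin{pmatrix}-28&13&13&2\\20&-35&1&14\\20&1&-35&14\\32&16&16&-64\end{pmatrix}.$$
All its off-diagonal entries are positive, so $\log M$ is a generator for small $s$. The eigenvalues of $M$ are positive and simple, so this persists under small changes of the parameters. ∎

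### A.4 Proof of Section 2.5

**Proof of Proposition 2.8.** By Lemma A.1, for small $\varepsilon$ the matrix $Q_\varepsilon$ is embeddable if and only if the series $\log Q_\varepsilon$ has nonnegative off-diagonal entries.

For $k\geq1$ we have $Q_\varepsilon(i,i+k)=\binom{\ell-i}ka_i^k\varepsilon^k+O(\varepsilon^{k+1})$. In general, $(Q_\varepsilon-I)(i,j)=O(\varepsilon^{\max\{1,|i-j|\}})$. So only increasing paths contribute to the leading order $\varepsilon^k$ of $(\log Q_\varepsilon)(i,i+k)$. Its coefficient is
$$\sum_{n=1}^k\frac{(-1)^{n-1}}n\sum_{i=i_0<\dots<i_n=i+k}\ \prod_{m=0}^{n-1}\binom{\ell-i_m}{i_{m+1}-i_m}a_{i_m}^{\,i_{m+1}-i_m}.$$
For $k=2$ this equals $\binom{\ell-i}2a_i(a_i-a_{i+1})$. By symmetry, the coefficient for the entry $(i,i-2)$ is $\binom i2b_i(b_i-b_{i-1})$. This proves part 1, and part 2 for $\ell=2$.

For general $\ell$, the term $n=1$ is $\binom{\ell-i}ka_i^k$. Under the assumption of part 2, each other term is bounded in absolute value by $c_\ell a_i^k$ times a constant depending only on $\ell$. So the coefficient is positive if $c_\ell$ is small enough. The same argument applies to downward jumps. ∎
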